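# The equilibrium of a saturated birth-and-death process determines dispersal, environmental response and directed interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map of a plant community is a single snapshot of many births and deaths, and we ask how much of the underlying mechanism it retains. We study a multi-species birth-and-death process in the plane with a constant death rate for each species. Recruitment depends on a smooth environment, on finite-range dispersal through a known bounded response, and on saturated interactions with smooth monotone potentials, which need not be symmetric. We prove that the third-order product density of any equilibrium reveals the sign of the effect of each species on each other. If every species interacts with itself through an analytic potential, the equilibrium determines the whole mechanism, up to one unit of time for each connected group of species. Neither a parametric form nor weak interactions are required. When the environment is given by measured covariates and the community is stationary and ergodic, a single large census yields a consistent estimator over compact classes of mechanisms.

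## 1. Introduction

Spatial point processes are the usual language for mapped plant communities. Ecologists fit them in the hope of learning about three mechanisms: the dispersal of seeds, the response of each species to its environment, and the effects that individuals have on one another. These mechanisms act over time, whereas the data often consist of one census.

Two families of models are commonly used for such data. The first is static. It includes multivariate log-Gaussian Cox processes (Waagepetersen et al., 2016) and the saturated Gibbs processes of Geyer (1999), Rajala et al. (2018) and Flint et al. (2022). In the last of these, an individual responds to its $N$ nearest neighbours of each species. Flint et al. set out the separation of the three mechanisms as their long-term goal, and conjecture that their fitted coefficients partly reflect them. However, their coefficients are assumed symmetric, and dispersal and conspecific facilitation enter through the same terms.

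The second family is mechanistic, and describes the community as a spatial birth-and-death process (Preston, 1975; Bolker and Pacala, 1997; Garcia and Kurtz, 2006). Its equilibria are rarely explicit. They can be fitted through approximate moment equations (Detto and Muller-Landau, 2013) or through the exact time-invariance equations of Baddeley (2000). Either approach presupposes that different mechanisms leave different patterns. In general they do not, since every Gibbs process is preserved by many dynamics.

Recovering directed interactions from a steady state has been studied in other settings. Dettmer et al. (2016) use three-point correlations in a finite asymmetric Ising model, relying on mean-field expansions and numerical solution. Dettling et al. (2023) prove identifiability results for finite-dimensional linear diffusions. Schlicke (2026) considers a single snapshot of a linear reaction–diffusion system, and Hao et al. (2026) learn interaction kernels from collective steady states. We know of no exact result of this kind for an interacting birth-and-death process with dispersal.

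Our aim in this manuscript is to show that saturation resolves the problem. We let the saturated sums of Flint et al. act on recruitment, remove their symmetry, and add dispersal. Death rates are constant within species. Under the regularity assumptions of Section 2, we obtain three results.

1. The sign of the effect of species $j$ on species $i$ can be read from the third-order product density of any equilibrium (Theorem 1).
2. If every species interacts with itself, the equilibrium determines the saturation parameter, the potentials, the dispersal kernels, the environmental responses and the death rates, up to the unit of time (Theorem 2).
3. If moreover the community is stationary and ergodic, with measured covariates and known $N$, one census suffices for consistent estimation over a compact class (Theorem 3).

The reason is that a saturated sum changes slope when the $N$th and $(N+1)$th neighbours exchange ranks. This happens only in the birth rate of the individual that has these neighbours, and only if both are already present. The slopes of the equilibrium therefore record the order of past births. Reading an effect from a change of slope is familiar from regression kink designs (Card et al., 2015). Here we combine several such changes to isolate births that took place in a completely known neighbourhood.

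Section 2 specifies the model. Section 3 contains the identification results and Section 4 the estimator. Limitations are discussed in Section 5. The technical lemmas are proved in the supplementary material, which follows the discussion.

## 2. Mathematical specification of the model

### 2.1. Notation

An individual is a pair $z=(x,i)\in\mathbb S:=\mathbb R^2\times\{1,\dots,p\}$, and $\mathrm dz$ is Lebesgue measure times counting measure. A configuration $\omega$ is a locally finite counting measure on $\mathbb S$, and $\omega_j$ denotes the locations of its individuals of species $j$. The letter $\eta$ stands for a finite list of individuals, with repetitions allowed, which we also treat as a counting measure. We write $B(x,r)$ for the open disc and $C$ for constants that may change from line to line.

For a point process $X$ with law $\mu$, the reduced Campbell measures $\nu_\eta$ are defined by $\nu_\emptyset=\mu$ and

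$$
\mathbb E\sum_{\eta\in X^n}^{\ne}g(\eta,X-\eta)=\int_{\mathbb S^n}\!\int g(\eta,\omega)\,\nu_\eta(\mathrm d\omega)\,\mathrm d\eta,\qquad g\ge0. \tag{1}
$$

The total mass $\rho(\eta)$ of $\nu_\eta$ is the $n$th-order product density.

### 2.2. Potential functions

The effect of species $j$ on species $i$ is described by a function $F_{ij}\in C^1[0,\infty)$. No relation between $F_{ij}$ and $F_{ji}$ is imposed. We assume throughout:

**(A1)** $F_{ij}(\infty)=0$ and $|F_{ij}'(r)|\le C(1+r)^{-3}$. Either $F_{ij}\equiv0$, or $F_{ij}'$ has no zero on $(0,\infty)$. Each $F_{ii}$ is real-analytic on $(0,\infty)$.

A non-zero potential thus has constant sign, positive for facilitation and negative for competition. Given a saturation parameter $1\le N<\infty$, we set

$$
U_{ij}(x,\omega):=\sum_{k=1}^NF_{ij}\bigl(d_k(x,\omega_j)\bigr),
$$

where $d_k(x,\omega_j)\in[0,\infty]$ is the distance from $x$ to its $k$th nearest point of $\omega_j$.

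Assumption (A1) holds for $F_{ij}=\alpha_{ij}\varphi$, where $\varphi(r)=e^{-cr}$ or $\varphi(r)=1-e^{-c/r^2}$. These are the exponential and square bump potentials of Flint et al. (2022), and $U_{ij}$ is then $\alpha_{ij}$ times their unmarked short-range sum.

### 2.3. Model

Individuals of species $i$ die at rate $m_i>0$. In the configuration $\omega$, an individual $z=(x,i)$ is born at rate

$$
b(z,\omega):=\exp\Bigl[\xi_i(x)+\sum_{j=1}^pU_{ij}(x,\omega)\Bigr]\;\sigma\Bigl(\sum_{y\in\omega_i}h_i(x,y)\Bigr). \tag{2}
$$

The ingredients are as follows.

**(A2)** The environmental response $\xi_i$ is $C^1$, bounded, and has bounded gradient.

**(A3)** The dispersal kernel $h_i(x,y)\ge0$ is $C^1$, bounded, has bounded gradient, and vanishes for $|x-y|\ge R$, for some finite $R$. It need not be isotropic or translation invariant.

**(A4)** The response to seed input $\sigma:[0,\infty)\to[1,\infty)$ is a known bounded $C^1$ function, with $\sigma(0)=1$ and $0<\sigma'\le C$.

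An example is the Beverton–Holt form $\sigma(s)=1+as/(a+s)$, in which the constant term represents immigration. Note that $0<b_*\le b\le b^*<\infty$ for some constants $b_*,b^*$.

We call $\theta=(N,\xi,h,F,m)$ a *mechanism*. An *equilibrium* of $\theta$ is a probability law on configurations that is invariant under the dynamics. It is not assumed to be unique, reversible or Gibbsian. We write $m(\eta)$ for the sum of the death rates of the members of $\eta$.

**Proposition 1.** *Every mechanism defines a unique Markov process and has at least one equilibrium. For any equilibrium, $\nu_\eta$ has a version that is continuous in $\eta$ in total variation, and*

$$
m(\eta)\rho(\eta)=K(\eta):=\sum_{w\in\eta}\int b(w,\eta-w+\omega)\,\nu_{\eta-w}(\mathrm d\omega). \tag{3}
$$

*Proof.* See Sections S1 and S3. ∎

We always use the continuous version. Equation (3) is the stationary form of the usual hierarchy for product densities; see, for example, Finkelshtein et al. (2009).

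### 2.4. Some cases of interest

Three examples show what can be expected from an equilibrium.

*Change of clock.* Multiplying all birth and death rates by one constant preserves every equilibrium. The unit of time can therefore never be recovered.

*No saturation.* Take $N=\infty$, $h=0$, symmetric integrable potentials $F_{ij}\le0$, and $\xi_i=\beta_i+\log m_i$. The dynamics is then in detailed balance with a pairwise interaction Gibbs process that does not depend on $m_1,\dots,m_p$. Without saturation, the relative death rates of interacting species can be invisible.

*Unrestricted death rates.* If death rates may depend arbitrarily on the neighbours, all dynamics whose ratio of birth to death rates is a given Papangelou intensity preserve the same Gibbs process (Garcia and Kurtz, 2006, Section 1.2). Some structural restriction is thus needed.

## 3. Identification

### 3.1. Direction and sign of the interactions

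For a function $f$ with one-sided derivatives at zero, let $Jf:=f'(0+)-f'(0-)$.

**Theorem 1.** *Let $\mu$ be an equilibrium of $\theta$. Let $y\ne y'$ both lie at distance $r>0$ from $x$, with $|y-y'|\ne r$. Put $y'_t:=x+(1+t/r)(y'-x)$. Then*

$$
J\bigl[t\mapsto\rho\bigl((x,i),(y,j),(y_t',j)\bigr)\bigr]
=-\frac{F_{ij}'(r)}{m_i+2m_j}\int_Ab\bigl((x,i),\eta+\omega\bigr)\,\nu_\eta(\mathrm d\omega),
$$

*where $\eta=((y,j),(y',j))$ and $A$ is the event that $\omega_j$ has exactly $N-1$ points in $B(x,r)$. The integral is strictly positive. Hence the left-hand side is positive if $j$ facilitates $i$, negative if $j$ inhibits $i$, and zero if $F_{ij}\equiv0$.*

*Proof.* Apply Lemma 3 of the supplementary material to (3), with the single tie formed by $x$, $y$ and $y'$. The orderings that remain are those in which $x$ comes last, and by Lemma 2 their sum gives the formula. Positivity follows from Lemma 1(ii). Finally, $-F_{ij}'$ has the sign of $F_{ij}$ by (A1). ∎

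The sign is unaffected by dispersal, by the environment, by third species and by the reverse effect $F_{ji}$.

### 3.2. The whole mechanism

We shall work under the hypothesis

$$
\textbf{(H)}\qquad F_{ii}\not\equiv0,\quad 1\le i\le p.
$$

We say that $\tilde\theta$ is a *time change* of $\theta$ if $\tilde N=N$, $\tilde F=F$, $\tilde h=h$, and there are constants $c_i>0$ such that

$$
\tilde m_i=c_im_i,\qquad e^{\tilde\xi_i}=c_ie^{\xi_i},\qquad c_i=c_j\ \text{ whenever }F_{ij}\not\equiv0 .
$$

**Theorem 2.** *Let $\theta$ and $\tilde\theta$ satisfy (A1)–(A4) with the same $\sigma$, and let $\theta$ satisfy (H). If they have an equilibrium in common, then $\tilde\theta$ is a time change of $\theta$.*

When the interaction graph is connected, all the $c_i$ are equal. The change of clock of Section 2.4 is then the only ambiguity.

For the rest of this section, $\theta$ satisfies (H), $\mu$ is an equilibrium of $\theta$, and $R$ bounds the dispersal ranges of both mechanisms. Let $\tilde K$ be the right-hand side of (3) with $\tilde b$ in place of $b$. We call $\tilde\theta$ *balanced* if

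$$
\tilde m(\eta)\rho(\eta)=\tilde K(\eta)\qquad\text{for all lists of length at most } n_*:=1+p(N+2).
$$

By Proposition 1, any mechanism that has $\mu$ as an equilibrium is balanced.

The next result compares the two birth rates in controlled neighbourhoods. Fix $z=(x,i)$. For each species $l$, choose $k_l\in\{0,2,N+2\}$ and a location $y_l$ with $r_l:=|y_l-x|>0$. Let $\eta_0$ consist of $k_l$ copies of $(y_l,l)$ for each $l$. Let $V$ be the event that

- $\omega_l$ has no point in $B(x,r_l)$, whenever $k_l=N+2$;
- $\omega_l$ has exactly $N-1$ points in $B(x,r_l)$, whenever $k_l=2$.

Define $\tilde V$ in the same way, with $\tilde N-N$ and $\tilde N-1$ points respectively.

**Proposition 2.** *There is a finite positive measure $\kappa$, depending only on $\theta$, $\mu$ and $\eta_0$, such that every balanced $\tilde\theta$ satisfies*

$$
\frac{\prod_{l:k_l>0}F_{il}'(r_l)}{m(\eta_0+z)}\int_Vb(z,\eta_0+\omega)\,\kappa(\mathrm d\omega)
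=\frac{\prod_{l:k_l>0}\tilde F_{il}'(r_l)}{\tilde m(\eta_0+z)}\int_{\tilde V}\tilde b(z,\eta_0+\omega)\,\kappa(\mathrm d\omega). \tag{4}
$$

*Moreover:*

*(a) $\kappa$ gives positive mass to every event that prescribes, for some of the species, the number of points in one disc per species;*

*(b) $\int\omega_j(A)\,\kappa(\mathrm d\omega)\le C|A|$ for Borel sets $A$, with $C$ independent of the $y_l$;*

*(c) $\kappa$ is defined for all $(y_1,\dots,y_p)$, and is continuous in total variation.*

*Proof.* See Section S5. ∎

**Proposition 3.** *If $\tilde\theta$ is balanced and $\tilde N=N$, then $\tilde\theta$ is a time change of $\theta$.*

*Proof.* Here $\tilde V=V$. Fix $i$. Taking $k_l=2$ for a single species in (4) shows that $F_{il}'$ and $\tilde F_{il}'$ have the same sign. The set $P:=\{l:F_{il}\not\equiv0\}$ is therefore common to both mechanisms, and $i\in P$ by (H). From now on $k_l=0$ for $l\notin P$. Put

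$$
G_l:=e^{NF_{il}},\qquad M:=m_i+(N+2)\sum_{l\in P}m_l,
$$

define $\tilde G_l$ and $\tilde M$ likewise, and let $c:=\tilde M/M$.

*Step 1: environment and shape of the potentials.* Take $k_l=N+2$ for all $l\in P$. On $V$, the $N$ nearest neighbours of species $l\in P$ are all at $y_l$, so that

$$
b(z,\eta_0+\omega)=e^{\xi_i(x)}\sigma(s)\prod_{l\in P}G_l(r_l),\qquad
s:=(N+2)h_i(x,y_i)+\sum_{w\in\omega_i}h_i(x,w). \tag{5}
$$

If $r_i\ge R$, then $s=\tilde s=0$ on $V$. Since $\kappa(V)>0$ and $G_l'=NF_{il}'G_l$, equation (4) becomes

$$
e^{\tilde\xi_i(x)-\xi_i(x)}\prod_{l\in P}\frac{\tilde G_l'(r_l)}{G_l'(r_l)}=c .
$$

The variables $x$ and $r_l$ can be varied separately, so each factor is constant. Thus there are $a>0$ and $\lambda_l>0$ with

$$
e^{\tilde\xi_i}=a\,e^{\xi_i},\qquad\tilde G_l'=\lambda_lG_l',\qquad a\prod_{l\in P}\lambda_l=c. \tag{6}
$$

For $l=i$, the middle identity is first obtained on $[R,\infty)$, and extends to $(0,\infty)$ by analyticity. Integrating from infinity gives

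$$
\tilde G_l=1+\lambda_l(G_l-1). \tag{7}
$$

*Step 2: dispersal.* Keep the same $k_l$, fix $x$ and the $y_l$ with $l\ne i$, and let $y=y_i$ satisfy $0<|y-x|\le R$. By (4), (5) and (6),

$$
\int_V\bigl(\sigma(\tilde s)-\sigma(s)\bigr)\,\mathrm d\kappa=0.
$$

Let $D:=\tilde h_i(x,\cdot)-h_i(x,\cdot)$. The integrand equals

$$
q(\omega)\Bigl[(N+2)D(y)+\sum_{w\in\omega_i}D(w)\Bigr],\qquad q:=\int_0^1\sigma'\bigl(s+u(\tilde s-s)\bigr)\,\mathrm du\in(0,C].
$$

Let $V_0\subset V$ be the event on which, in addition, $\omega_i$ has no point in $B(x,R)$. It does not depend on $y$. On $V_0$ both $s$ and $\tilde s$ are bounded, so $q$ is bounded below. By (a), (c) and compactness, $\kappa(V_0)$ is bounded below for $|y-x|\le R$.

On $V$, every $w\in\omega_i$ is at least as far from $x$ as $y$ is. Hence (b) yields

$$
|D(y)|\le C\int_{|y-x|\le|w-x|\le R}|D(w)|\,\mathrm dw .
$$

The function $D^*(r):=\max_{|y-x|=r}|D(y)|$ therefore satisfies $D^*(r)\le C\int_r^RD^*(u)\,\mathrm du$. Gronwall's inequality gives $D=0$, so $\tilde h_i=h_i$. Consequently, for every configuration,

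$$
\frac{\tilde b(z,\omega)}{b(z,\omega)}=a\prod_{l\in P}W_l(\omega),\qquad
W_l(\omega):=\prod_{k=1}^N\Bigl[\frac{\tilde G_l}{G_l}\bigl(d_k(x,\omega_l)\bigr)\Bigr]^{1/N}. \tag{8}
$$

*Step 3: death rates.* Fix $l\in P$. Take $k_l=2$, and $k_j=N+2$ for the other $j\in P$. By (4), (6) and (8), the ratio $(\tilde M-N\tilde m_l)/(M-Nm_l)$ is a weighted average over $V$ of

$$
c\,\frac{G_l(r_l)}{\tilde G_l(r_l)}\,W_l(\eta_0+\omega).
$$

On $V$, the $N$ nearest neighbours of species $l$ are within distance $r_l$ of $x$. The last display therefore tends to $c$ uniformly as $r_l\to0$. The ratio does not depend on $r_l$, so it equals $c$. Since $\tilde M=cM$, we obtain $\tilde m_l=cm_l$ for every $l\in P$, including $l=i$.

*Step 4: magnitude of the interactions.* Now take $k_l=0$, and $k_j=N+2$ for the other $j\in P$. By Step 3, $\tilde m(\eta_0+z)=c\,m(\eta_0+z)$. Equation (4) then says that a weighted average of $W_l/\lambda_l$ is equal to one. By (7),

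$$
\frac{W_l}{\lambda_l}=\prod_{k=1}^N\Bigl[1+\frac{1-\lambda_l}{\lambda_l\,G_l(d_k)}\Bigr]^{1/N}.
$$

This is everywhere greater than one if $\lambda_l<1$, and everywhere less than one if $\lambda_l>1$. Hence $\lambda_l=1$. Thus $\tilde F_{il}=F_{il}$ by (7), and $a=c$ by (6).

Write $c_i$ for the constant $c$ obtained for species $i$. If $F_{ij}\not\equiv0$, Step 3 gives $c_i=\tilde m_j/m_j=c_j$. ∎

*Proof of Theorem 2.* By Theorem 1, $\tilde\theta$ also satisfies (H). The two mechanisms thus play symmetric roles, and we may assume $\tilde N\le N$. Apply (4) with $k_i=N+2$ and all other $k_l=0$. The left-hand side is non-zero, while $\tilde V$ is empty if $\tilde N<N$. Hence $\tilde N=N$, and Proposition 3 applies. ∎

## 4. Inference

Theorem 2 concerns the law of the pattern. We now consider one census $X_n:=X\cap W_n$, in the window $W_n=[-n,n]^2$.

Let $Y=(Y_1,\dots,Y_Q)$ be a random $C^1$ field of known covariates. We assume that $Y$ and its gradient are bounded by a constant, and that $1,Y_1(0),\dots,Y_Q(0)$ are linearly independent. Take

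$$
\xi_i(x)=\beta_{i,0}+\sum_{k=1}^Q\beta_{i,k}Y_k(x),\qquad h_i(x,y)=h_i(y-x).
$$

The saturation parameter is fixed. The parameter $\theta=(\beta,h,F,m)$ ranges over a set $\Theta$ that is compact in the uniform norm, and on which (A1)–(A3) hold with common constants. The set $\Theta$ may be infinite-dimensional. We assume:

**(E)** The pair $(X,Y)$ is stationary and ergodic under translations. Given $Y$, the law of $X$ is an equilibrium of some $\theta\in\Theta$ that satisfies (H).

Under a contraction condition on $b$, ergodicity follows from the coupling argument of Garcia and Kurtz (2006, Section 3). We do not impose such a condition.

Our estimator is built from time-invariance equations (Baddeley, 2000). Enumerate as $g_1,g_2,\dots$ the test functions

$$
g(z_1,\dots,z_k)=g^0(i_1,\dots,i_k,\,x_2-x_1,\dots,x_k-x_1)\;\psi\bigl(Y(x_1+e_1),\dots,Y(x_1+e_s)\bigr),\qquad k\le n_*.
$$

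Here $\psi$ is a monomial and the $e_j$ have rational coordinates. The function $g^0$ runs over a countable family of compactly supported continuous functions, uniformly dense among those supported in each ball of integer radius. For $\theta'\in\Theta$, set

$$
Z_n(g,\theta'):=\frac1{|W_n|}\Biggl[\sum_{q=1}^k\int_{W_n\times\{1,\dots,p\}}\sum^{\ne}_{(z_j)_{j\ne q}\in X_n^{k-1}}g(\eta)\,b_{\theta'}(z_q,X_n)\,\mathrm dz_q-\sum_{\eta\in X_n^k}^{\ne}m_{\theta'}(\eta)\,g(\eta)\Biggr],
$$

where $\eta=(z_1,\dots,z_k)$. Let $\hat\theta_n$ minimise $\sum_j2^{-j}\min(1,|Z_n(g_j,\theta')|)$ over $\Theta$.

**Theorem 3.** *Under (E), almost surely:*

- *$\hat F_{ij}\to F_{ij}$ and $\hat h_i\to h_i$ uniformly;*
- *$\hat\beta_{i,k}\to\beta_{i,k}$ for $k\ge1$, and $\hat\beta_{i,0}-\log\hat m_i\to\beta_{i,0}-\log m_i$;*
- *$\hat m_i/\hat m_j\to m_i/m_j$ whenever $F_{ij}\not\equiv0$.*

*Proof.* The process $X$ is contained in a homogeneous Poisson process (Section S2), so its local counts have all moments. By (9) below, replacing $X_n$ by $X$ in $b_{\theta'}$ causes an error of at most $CL^{-2}$ at locations farther than $L$ from the boundary. The spatial ergodic theorem (Nguyen and Zessin, 1979) shows that boundary strips of fixed width are negligible. Together with (1), it gives, almost surely,

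$$
Z_n(g,\theta')\longrightarrow\mathbb E\int g(\eta)\bigl(K_{\theta'}(\eta)-m_{\theta'}(\eta)\rho(\eta)\bigr)\,\mathrm d\eta .
$$

The integral is over lists with $x_1=0$, and $K_{\theta'}$ and $\rho$ are computed conditionally on $Y$.

We also have

$$
|b_{\theta'}(z,\omega)-b_{\theta''}(z,\omega)|\le C\|\theta'-\theta''\|\,\bigl(1+\omega_i(B(x,R))\bigr).
$$

Hence $Z_n(g,\cdot)$ is Lipschitz, with a constant that is almost surely bounded in $n$ by the ergodic theorem. The criterion therefore converges uniformly on $\Theta$ to a continuous limit. By (3), this limit vanishes at $\theta$, so it vanishes at every limit point $\theta'$ of $\hat\theta_n$.

By the choice of test functions and continuity in $\eta$, such a $\theta'$ satisfies $K_{\theta'}=m_{\theta'}\rho$ on lists with $x_1=0$, for almost every $Y$. Stationarity and continuity remove the restriction on $x_1$. Thus $\theta'$ is balanced, and Proposition 3 shows that it is a time change of $\theta$. Linear independence of the covariates then identifies the $\beta_{i,k}$. ∎

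## 5. Discussion

Saturation is usually introduced to keep attractive point processes well defined. We have shown that it also makes a mechanism recoverable from the pattern it leaves. Within the model (2), an equilibrium distinguishes dispersal from conspecific facilitation, and shared habitat preferences from interspecific effects. It also gives the direction of each effect and the relative lifespans of interacting species. This holds for arbitrarily strong interactions and, in Theorems 1 and 2, for any equilibrium, whether or not it is unique.

The results have definite limits. Interactions act on recruitment only, and the response $\sigma$ is known and bounded. Marks, step potentials and non-monotone medium-range potentials are not covered. Theorem 3 gives no rate of convergence, and its equations involve up to $1+p(N+2)$ individuals, so it says nothing about accuracy in a plot of given size. Theorem 1 involves only triples and is the more natural starting point for data analysis. Extending Theorem 2 to neighbour-dependent mortality remains open.

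---

## Supplementary material

### S1. Construction of the process

We use the thinning construction of Garcia and Kurtz (2006). Their Lipschitz condition is replaced by an Osgood condition, because the square bump potential is not integrable.

Let $\Pi$ be a Poisson process of points $(t,z,u,\ell)$ with intensity $\mathrm dt\,\mathrm dz\,\mathrm du\,m_ie^{-m_i\ell}\mathrm d\ell$, where $0\le u\le b^*$ and $\ell>0$. Initial individuals receive independent exponential lifetimes. In the process with a *frozen* list $\eta$, a point of $\Pi$ is accepted if $u\le b(z,\eta+X_{t-})$, and it then lives during $[t,t+\ell)$. The original process corresponds to $\eta=\emptyset$.

By (A1), $|F_{ij}(r)|\le C(1+r)^{-2}$, and $U_{ij}$ is, up to sign, the sum of the $N$ largest values of $|F_{ij}|$. Adding one point at distance $r$ changes it by at most $|F_{ij}(r)|$. Deleting all points beyond distance $L$ changes it by at most $CL^{-2}$. Hence, for $L\ge R+2$,

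$$
|b(z,\omega)-b(z,\omega')|\le C\sum_j\int_{B(x,L)}\frac{|\omega_j-\omega_j'|(\mathrm dy)}{(1+|x-y|)^2}+\frac C{L^2}. \tag{9}
$$

Consider two solutions $X,X'$ with the same initial individuals and the same $\Pi$. Put

$$
v(t):=\int_0^t\sup_z\mathbb E\,|b(z,\eta+X_s)-b(z,\eta+X_s')|\,\mathrm ds .
$$

The individuals on which they disagree at time $t$ have intensity at most $v(t)$. Thus (9) gives $v'\le C(v\log L+L^{-2})$. Choosing $L=\max(R+2,v^{-1/2})$ yields $v'\le Cv\log(e+1/v)$, and Osgood's lemma gives $v=0$. This proves uniqueness.

For existence, first ignore all neighbours beyond distance $L'$. The bound becomes linear in $v$, so Picard iteration converges. The solutions for two truncations $L'\le L''$ satisfy the Osgood inequality with an additional term $CL'^{-2}$. They are therefore Cauchy as $L'\to\infty$, and their limit is a solution. By uniqueness the process is Markov. We write $P_t^\eta$ for its semigroup, acting on measures from the right.

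To find an equilibrium, start from the empty configuration at an independent time uniform on $[-n,0]$, and mark each point of $\Pi$ according to whether it is accepted. The marks lie in $\{0,1\}$, so the laws of the marked process are tight. Any limit as $n\to\infty$ is invariant under time shifts, and the future of $\Pi$ remains independent of the marked past. The acceptance rule also passes to the limit. Indeed, by (9) the birth rate is within $CL^{-2}$ of a continuous function of the finitely many living points near $x$, and $u$ has a density. The limit is thus a stationary solution.

### S2. Dependence on the frozen individuals

Define

$$
T^\eta:=\int_0^\infty e^{-m(\eta)t}P_t^\eta\,\mathrm dt .
$$

Let $\mathcal P$ be the Poisson process with intensity $b^*/m_i$ for species $i$. We call a positive measure $\lambda$ *dominated*, with constant $c$, if it is at most $c$ times the law of a point process that can be coupled to be a subset of $\mathcal P$.

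A dominated measure has intensity at most $Cc$. It gives no mass to configurations with a point on a given circle, or with two points equidistant from a given location. Every equilibrium is dominated with constant one. Indeed, initial individuals eventually disappear from each bounded set, and the living points of a stationary $\Pi$ have the law of $\mathcal P$.

Below, $\|\cdot\|$ is the total variation norm, and $|\eta'-\eta|$ is the total displacement between two lists with the same species.

**Lemma 1.**

*(i) If $\lambda$ is dominated with constant $c$, then $\lambda T^\eta$ is dominated with constant $c/m(\eta)$.*

*(ii) If $\lambda$ is positive and non-zero, then $\lambda T^\eta$ gives positive mass to every event of the kind described in Proposition 2(a).*

*(iii) For every finite signed measure $\lambda$ and $|\eta'-\eta|\le1$, we have $\|\lambda T^{\eta'}-\lambda T^\eta\|\le C|\eta'-\eta|\,\|\lambda\|$.*

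*(iv) Suppose that $\eta(0)$ has distinct locations and that $\eta(t)$ moves one of them along a $C^1$ curve. If $\lambda$ is dominated, then $t\mapsto\lambda T^{\eta(t)}$ is differentiable at zero in total variation.*

*Proof.* For (i), the survivors of $\mathcal P$ together with the living points of $\Pi$ again have the law of $\mathcal P$, and they contain $X_t$.

For (ii), fix any initial configuration and any $t>0$. With positive probability, all initial individuals in the relevant discs die before $t$, and $\Pi$ has exactly the prescribed numbers of points there during $[0,t]$, all with $u<b_*$ and all alive at time $t$. The event then occurs.

For (iii) and (iv), put $\delta(z,\omega):=b(z,\eta'+\omega)-b(z,\eta+\omega)$. By (A1), (A3) and (A4),

$$
|\delta(z,\omega)|\le C|\eta'-\eta|\sum_{(y,j)\in\eta}(1+|x-y|)^{-3}. \tag{10}
$$

The right-hand side is integrable in $z$. Run both frozen processes with the same $\Pi$ and the same initial individuals. They agree until a time $\tau$ whose hazard rate is at most $C|\eta'-\eta|$. For $|f|\le1$, it follows that

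$$
|P_t^{\eta'}f-P_t^\eta f|\le Ct|\eta'-\eta|,
$$

which proves (iii).

Decomposing at $\tau$, the difference $P_t^{\eta'}f-P_t^\eta f$ equals

$$
\mathbb E\int_0^t\mathbf 1_{\{\tau>s\}}\int\Bigl\{\delta^+(z,X_s)\bigl[P^{\eta'}_{t-s}f(X_s+z)-P^\eta_{t-s}f(X_s)\bigr]+\delta^-(z,X_s)\bigl[P^{\eta'}_{t-s}f(X_s)-P^\eta_{t-s}f(X_s+z)\bigr]\Bigr\}\,\mathrm dz\,\mathrm ds,
$$

where $X$ is the process with frozen list $\eta$. Removing the indicator and replacing $P^{\eta'}$ by $P^\eta$ costs at most $Ct^2|\eta'-\eta|^2$. Therefore

$$
P_t^{\eta'}f-P_t^\eta f=\mathbb E\int_0^t\!\!\int\delta(z,X_s)\bigl[P_{t-s}^\eta f(X_s+z)-P^\eta_{t-s}f(X_s)\bigr]\,\mathrm dz\,\mathrm ds+O\bigl(t^2|\eta'-\eta|^2\bigr). \tag{11}
$$

Suppose that no point of $\omega$ is at the initial position of the moving individual. This holds almost everywhere under any dominated measure. Then $b(z,\eta(\cdot)+\omega)$ is differentiable at zero unless $x$ is that position, or is equidistant from it and another point. The exceptional $x$ form a Lebesgue null set. Integrate (11) against $\lambda$ and $e^{-m(\eta)t}\mathrm dt$. By (10) and dominated convergence, the difference quotients converge uniformly over $|f|\le1$. This proves (iv). ∎

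### S3. Computation of the Campbell measures

Given an ordering $(w_1,\dots,w_n)$ of $\eta$, write $\eta_k:=w_1+\dots+w_k$. Let $M_k$ denote multiplication of a measure by $\omega\mapsto b(w_k,\eta_{k-1}+\omega)$. The ordering will be the order of birth, oldest first.

**Lemma 2.** *For any equilibrium $\mu$,*

$$
\nu_\eta=\sum_{\text{orderings}}\mu M_1T^{\eta_1}M_2T^{\eta_2}\cdots M_nT^{\eta_n}. \tag{12}
$$

*Proof.* We argue by induction on $n$, using the stationary process. Classify each tuple alive at time zero by its youngest member $w$ and the birth time $-t$ of that member.

Just before time $-t$, the other members and the remaining configuration $\omega$ are described by $\nu_{\eta-w}$. By the compensation formula for $\Pi$, the birth of $w$ contributes the factor $b(w,\eta-w+\omega)\,\mathrm dt$. Residual lifetimes are independent and exponential, so all members of $\eta$ survive until time zero with probability $e^{-m(\eta)t}$. Given this event, the remaining individuals follow the dynamics with frozen list $\eta$, by the uniqueness proved in Section S1. Hence

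$$
\nu_\eta=\sum_{w\in\eta}\bigl[b(w,\eta-w+\cdot)\,\nu_{\eta-w}\bigr]T^\eta ,
$$

and (12) follows. ∎

Each multiplier in (12) is bounded, and is continuous in the locations for every $\omega$. With Lemma 1(iii), this shows that every product in (12) is continuous in total variation, including where locations coincide. Taking total masses gives (3), which completes the proof of Proposition 1.

For any other mechanism $\tilde\theta$, it also follows that

$$
\tilde K(\eta)=\sum_{\text{orderings}}\text{total mass of }\ \mu M_1T^{\eta_1}\cdots M_{n-1}T^{\eta_{n-1}}\tilde M_n, \tag{13}
$$

where only the last multiplier uses $\tilde b$. The case $\tilde\theta=\theta$ gives $K$.

### S4. Change of slope lemma

A *tie* of $\eta$ is a triple $(f;v,v')$ of distinct members such that $v$ and $v'$ belong to the same species and are equidistant from $f$. The order of $v$ and $v'$ is disregarded when counting ties.

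Consider lists $\eta(t)$ with distinct locations, indexed by small $t=(t_1,\dots,t_s)$, and suppose that:

- the ties of $\eta(0)$ are exactly $(f_q;v_q,v_q')$, for $1\le q\le s$;
- the parameter $t_q$ moves only $v_q'$, along a $C^1$ curve, and no $f_q$ moves;
- $|f_q-v_q|=r_q$ and $|f_q-v_q'|=r_q+t_q$ for all small $t$.

Let $i_q$ be the species of $f_q$ and $l_q$ that of $v_q$. Write $J_q$ for the operator $J$ in the variable $t_q$.

**Lemma 3.** *The quantity $J_s\cdots J_1\tilde K(\eta(t))$ exists. It is obtained from (13) at $t=0$ as follows.*

*(1) Keep only the orderings in which $v_q$ and $v_q'$ both precede $f_q$, for every $q$.*

*(2) For each $q$, multiply the multiplier of $f_q$ by $-F'_{i_ql_q}(r_q)\mathbf 1_{A_q}$. Here $A_q$ is the event that $B(f_q,r_q)$ contains exactly $N-1$ points of species $l_q$, counting both $\omega$ and the predecessors of $f_q$.*

*If $f_q$ comes last in the ordering, $F$ and $N$ are replaced by $\tilde F$ and $\tilde N$.*

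*Proof.* Fix an ordering, and vary $t_q$ with the other parameters fixed. We first examine each factor when it is applied to a fixed dominated measure.

The operators $T$ are differentiable by Lemma 1(iv). For the multipliers, ties involving a point of $\omega$ have measure zero. A prescribed tie with index other than $q$ involves two distances that do not depend on $t_q$. Thus every multiplier is differentiable at $t_q=0$ for almost every $\omega$, with one possible exception: that of $f_q$, when $v_q$ and $v_q'$ both precede it.

In the exceptional multiplier, there are two cases. Off $A_q$, either both tied points are among the $N$ nearest or neither is, and the multiplier is differentiable. On $A_q$, the pair contributes $F_{i_ql_q}(\min(r_q,r_q+t_q))$ to the exponent. The right derivative of this term is zero and its left derivative is $F_{i_ql_q}'(r_q)$. So $J_q$ multiplies the birth rate by $-F_{i_ql_q}'(r_q)\mathbf 1_{A_q}$.

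The difference quotients of all multipliers are bounded by a constant times one plus the number of points of $\omega$ in a fixed disc. This bound is integrable under a dominated measure. The one-sided derivatives therefore exist in total variation.

To combine the factors, write, for a partial product $\lambda_t$ and the next factor $S_t$,

$$
\frac{\lambda_tS_t-\lambda_0S_0}t=\frac{\lambda_t-\lambda_0}t\,S_t+\lambda_0\frac{S_t-S_0}t .
$$

Up to sign, $\lambda_0$ is dominated, by Lemma 1(i). The $S_t$ are uniformly bounded, and $\lambda S_t\to\lambda S_0$ for every finite signed measure $\lambda$. Hence the product rule holds for each one-sided derivative. When the two are subtracted, all differentiable factors cancel, and only the term computed above remains.

Finally, once $t_q=0$, the event $A_q$ does not depend on the other parameters. Indeed, its disc is fixed, $v_q$ and $v_q'$ stay on the boundary, and no other member of species $l_q$ is on the boundary. The new multiplier is therefore the old one times a fixed bounded function, and the argument can be repeated for the next parameter. ∎

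### S5. Proof of Proposition 2

The idea is to spread each group of $\eta_0$ over a small distance $\varepsilon$, with ties that force $z$ to be born last.

For every $l$ with $k_l>0$, choose a point $a_l$ within distance $\varepsilon$ of $y_l$, and put $r_l^\varepsilon:=|a_l-x|$. Let $a_l'$ be an intersection point of the circles $\partial B(x,r_l^\varepsilon)$ and $\partial B(a_l,\varepsilon)$. If $k_l=N+2$, add

- $N-1$ *inner* points in $B(x,r_l^\varepsilon)\cap B(a_l,\varepsilon)$;
- one point $o_l\in\partial B(a_l,\varepsilon)$ lying strictly outside $B(x,r_l^\varepsilon)$.

All of these points have species $l$. Together with $z$, they form a list of length at most $n_*$. Its ties include

$$
(z;a_l,a_l')\quad\text{for }k_l>0,\qquad\qquad(a_l;a_l',o_l)\quad\text{for }k_l=N+2 .
$$

Any further tie is a non-trivial analytic condition on the $a_l$, the inner points and the directions of the $o_l$. We choose these so that there is none.

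For a tie of the first kind, move $a_l'$ along $\partial B(a_l,\varepsilon)$, using its distance to $x$ as the parameter. This is possible because the two circles cross transversally. For a tie of the second kind, move $o_l$ along the ray from $a_l$. The hypotheses of Lemma 3 then hold.

Since $\tilde\theta$ is balanced, $\tilde K/\tilde m=\rho=K/m$ on these lists, and the denominators do not depend on the locations. Apply all the operators $J_q$ to both sides.

In every remaining ordering, $a_l$ precedes $z$, so $a_l$ is not last. Each tie of the second kind therefore contributes the same factor $-F_{ll}'(\varepsilon)$ to both sides. This factor is non-zero by (H) and (A1), and we cancel it. What is left of that tie is the requirement that, at the birth of $a_l$, the disc $B(a_l,\varepsilon)$ contains exactly $N-1$ points of species $l$.

Suppose that some inner point comes after its $a_l$. The requirement then forces $\omega$ to have a point in $B(a_l,\varepsilon)$. By Lemma 1(i), all partial products are dominated with constants independent of $\varepsilon$, so this event has measure $O(\varepsilon^2)$. All later factors are bounded. Such orderings therefore contribute $O(\varepsilon^2)$.

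In the other orderings, $a_l$ is the last member of its group whenever $k_l=N+2$, and $z$ comes last of all. The requirement now says that $\omega_l$ has no point in $B(a_l,\varepsilon)$, and it can be dropped at a cost of $O(\varepsilon^2)$.

In these orderings, the disc $B(x,r_l^\varepsilon)$ contains $N-1$ predecessors of $z$ of species $l$ when $k_l=N+2$, and none when $k_l=2$. The ties of the first kind thus produce the indicator of $\tilde V$, with radii $r_l^\varepsilon$, and the factor $\prod_l(-\tilde F_{il}'(r_l^\varepsilon))$. On the other side they produce the indicator of $V$ and the factor $\prod_l(-F_{il}'(r_l^\varepsilon))$.

Now let $\varepsilon\to0$. By the continuity established in Section S3, the sum of the products that precede the last multiplier converges in total variation to

$$
\kappa:=\sum\mu M_1T^{\eta_1}\cdots M_{n-1}T^{\eta_{n-1}} ,\qquad n-1=\sum_lk_l .
$$

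The sum is over the orderings of $\eta_0$ in which, for each $l$ with $k_l=N+2$, one distinguished copy of $(y_l,l)$ follows the other copies. If $\eta_0$ is empty, $\kappa=\mu$.

The last multiplier is bounded and converges $\kappa$-almost everywhere, because $\kappa$ gives no mass to configurations with a point on $\partial B(x,r_l)$. This proves (4).

Property (a) follows from Lemma 1(ii) and $b\ge b_*$; for $\kappa=\mu$ it follows in the same way from invariance. Property (b) follows from Lemma 1(i), and (c) from the continuity of the products. ∎

## References

Baddeley, A. J. (2000) Time-invariance estimating equations. *Bernoulli*, **6**, 783–808.

Bolker, B. and Pacala, S. W. (1997) Using moment equations to understand stochastically driven spatial pattern formation in ecological systems. *Theoretical Population Biology*, **52**, 179–197.

Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015) Inference on causal effects in a generalized regression kink design. *Econometrica*, **83**, 2453–2483.

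Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023) Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, **44**, 1799–1821.

Dettmer, S. L., Nguyen, H. C. and Berg, J. (2016) Network inference in the nonequilibrium steady state. *Physical Review E*, **94**, 052116.

Detto, M. and Muller-Landau, H. C. (2013) Fitting ecological process models to spatial patterns using scalewise variances and moment equations. *The American Naturalist*, **181**, E68–E82.

Finkelshtein, D., Kondratiev, Y. and Kutoviy, O. (2009) Individual based model with competition in spatial ecology. *SIAM Journal on Mathematical Analysis*, **41**, 297–317.

Flint, I., Golding, N., Vesk, P., Wang, Y. and Xia, A. (2022) The saturated pairwise interaction Gibbs point process as a joint species distribution model. *Journal of the Royal Statistical Society: Series C*, **71**, 1721–1752.

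Garcia, N. L. and Kurtz, T. G. (2006) Spatial birth and death processes as solutions of stochastic equations. *ALEA*, **1**, 281–303.

Geyer, C. J. (1999) Likelihood inference for spatial point processes. In *Stochastic Geometry: Likelihood and Computation*. London: Chapman and Hall/CRC.

Hao, B., Maggioni, M. and Zhong, M. (2026) Learning interaction kernels from collective steady states. arXiv:2609.12004.

Nguyen, X. X. and Zessin, H. (1979) Ergodic theorems for spatial processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **48**, 133–158.

Preston, C. (1975) Spatial birth-and-death processes. *Bulletin of the International Statistical Institute*, **46**, 371–391.

Rajala, T., Murrell, D. J. and Olhede, S. C. (2018) Detecting multivariate interactions in spatial point patterns with Gibbs models and variable selection. *Journal of the Royal Statistical Society: Series C*, **67**, 1237–1273.

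Schlicke, P. (2026) Identifiability of a linear dynamical reaction-diffusion system with directed interactions from the second-order statistics of a single snapshot. arXiv:2610.07341.

Waagepetersen, R., Guan, Y., Jalilian, A. and Mateu, J. (2016) Analysis of multispecies point patterns by using multivariate log-Gaussian Cox processes. *Journal of the Royal Statistical Society: Series C*, **65**, 77–96.
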